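\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem 1}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Consistency Proof for Private Database Release\\ via Orthogonal Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Balog, Tolstikhin and Sch\"olkopf (2018), which states that privately reweighting random synthetic data points yields a consistent estimator of the kernel mean embedding of the data distribution. The proof combines two observations. First, projections do not increase distances, so the synthetic points only have to approximate one fixed vector, the true embedding. Second, the component of that vector orthogonal to all synthetic points is a function that vanishes on the support of the data, while its squared norm equals its mean under the data distribution. It is therefore zero. The argument needs no finite covering, uniform continuity or matching of private to synthetic points, and it removes the compactness assumption from the theorem.
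\end{abstract}

\section{Introduction}
\label{sec:introduction}

Our aim is to explain, as simply as possible, why data points drawn without looking at a private database can be reweighted so as to stand in for it. \citet{balog} proposed doing this through the \emph{kernel mean embedding} (KME). The curator projects the empirical KME onto the span of the feature maps of synthetic points, adds Gaussian noise to obtain differential privacy, and publishes the resulting weights. Their main result (Theorem~2 of that paper) says that the release is consistent for every continuous kernel on a compact metric space, provided the support of the sampling distribution contains that of the data.

The support condition is weak. The two distributions may be mutually singular, so importance weights need not exist. The original proof constructs weights by hand: it covers the support with small balls and moves each private point to a synthetic point in the same ball. We show that no weights need to be constructed. It is enough to examine the \emph{residual} of the true KME after projection, using a classical orthogonality principle from kernel interpolation (see Section~\ref{sec:related}).

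The paper contributes the following:
\begin{enumerate}
\item A short, self-contained proof of the consistency theorem, valid on any separable metric space (Section~\ref{sec:consistency}, with the complete proof in Appendix~\ref{app:main}).
\item A demonstration that the same residual replaces the two other uses of coverings by \citet{balog}, which concern bounded weights and convergence rates (Section~\ref{sec:further}). The main proof does not depend on this part.
\end{enumerate}

\section{Background}
\label{sec:background}

\subsection{Kernels and Mean Embeddings}

Let $(\calX,\rho)$ be a separable metric space and $k$ a continuous positive-definite kernel on it, with reproducing kernel Hilbert space (RKHS) $\calH$. Unmarked norms and inner products are those of $\calH$. Every $h\in\calH$ satisfies $h(x)=\langle h,k(x,\cdot)\rangle$. It is therefore continuous, because $\|k(x,\cdot)-k(y,\cdot)\|^2=k(x,x)-2k(x,y)+k(y,y)\to0$ as $y\to x$.

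Let $X$ have Borel distribution $p$ on $\calX$, with $\kappa:=\IE[k(X,X)]<\infty$. Its KME $\mu_X$ is the element of $\calH$ that represents integration against $p$, a linear functional of norm at most $\sqrt\kappa$:
\begin{equation}
\langle h,\mu_X\rangle=\int h\,dp\qquad\text{for all }h\in\calH.
\label{eq:kme}
\end{equation}
Taking $h=k(y,\cdot)$ gives the familiar formula $\mu_X(y)=\IE[k(X,y)]$. For i.i.d.\ copies $x_1,\dots,x_N$ of $X$, the empirical KME is $\hat\mu_X=\frac1N\sum_{n}k(x_n,\cdot)$. The vectors $k(x_n,\cdot)-\mu_X$ are independent and centred, so expanding the square gives
\begin{equation}
\IE\|\hat\mu_X-\mu_X\|^2=\frac{\kappa-\|\mu_X\|^2}{N}\le\frac{\kappa}{N}.
\label{eq:variance}
\end{equation}

\subsection{Supports}
\label{sec:supports}

The support of a distribution is the complement of the union of its null open sets. As $\calX$ has a countable base, that union is itself null. Hence $\supp(p)\subseteq\supp(q)$ says exactly that \emph{every $q$-null open set is $p$-null}.

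\section{Problem Formulation}
\label{sec:problem}

A curator holds i.i.d.\ private rows $x_1,\dots,x_N\sim p$ and chooses a distribution $q$ on $\calX$. The privacy parameters $\varepsilon>0$ and $\delta\in(0,1)$ matter to us only through the noise variance
\[
\sigma^2=\frac{8\ln(1.25/\delta)}{N^2\varepsilon^2}.
\]

\paragraph{Algorithm 1 \citep{balog}.}
\begin{enumerate}
\item Take $M=M(N)$ with $M\to\infty$ and $M=o(N^2)$. Let $z_1,\dots,z_M$ be the first $M$ terms of an i.i.d.\ sequence from $q$, drawn independently of the private rows.
\item Find an orthonormal basis $b_1,\dots,b_F$ of $\calH_M=\operatorname{Span}\{k(z_1,\cdot),\dots,k(z_M,\cdot)\}$, where $F\le M$. Let $P_M$ be the orthogonal projection onto $\calH_M$.
\item Draw independent $g_1,\dots,g_F\sim\calN(0,\sigma^2)$. Set $\xi=\sum_f g_fb_f$ and $\tilde\mu_X=P_M\hat\mu_X+\xi$.
\item Write $\tilde\mu_X=\sum_m w_mk(z_m,\cdot)$ and release the pairs $(z_m,w_m)$.
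\end{enumerate}
We leave the algorithm unchanged, so its privacy analysis is unaffected.

\section{Consistency in the Synthetic-Data Subspace}
\label{sec:consistency}

This section states the theorem and describes how the proof goes. The proofs of all results are collected in Appendix~\ref{app:proofs}.

\begin{theorem}
\label{thm:main}
Let $\calX$ be a separable metric space and $k$ a continuous kernel with $\IE[k(X,X)]<\infty$. If $\supp(p)\subseteq\supp(q)$, then the output of Algorithm~1 satisfies
\[
\Big\|\sum_{m=1}^M w_mk(z_m,\cdot)-\mu_X\Big\|\stackrel{\IP}{\to}0\qquad\text{as }N\to\infty.
\]
\end{theorem}

A compact metric space is separable, and a continuous kernel on it is bounded. Theorem~\ref{thm:main} therefore contains Theorem~2 of \citet{balog}, over the same range of $M$. It also covers Gaussian mixtures on $\IR^D$ with a Gaussian kernel and a Gaussian $q$, the non-compact setting of their experiments.

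The original proof compares $\tilde\mu_X$ with $\mu_X$ by passing through $\hat\mu_X$. It must then control $\|\hat\mu_X-P_M\hat\mu_X\|$, in which both the vector and the subspace change with $N$. We pass through $P_M\mu_X$ instead. This leaves the distance from a \emph{fixed} vector to an \emph{increasing} sequence of subspaces, which converges automatically. Its limit is the norm of the component $r$ of $\mu_X$ orthogonal to every $k(z_m,\cdot)$. As a function, $r$ vanishes at every $z_m$, and so almost surely on the support of the data. Then
\[
\|r\|^2=\langle r,\mu_X\rangle=\int r\,dp=0.
\]

This identity replaces Lemma~10 of \citet{balog}, with its modulus of uniform continuity, its finite covering, its assignment of synthetic points to private rows, and its error estimate for the resulting surrogate embedding. From that lemma we keep only the observation that a set of positive $q$-measure is eventually hit. For the noise, one second moment replaces a case distinction on $F$ and the strong law of large numbers.

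\begin{remark}
The proof uses only that $M\to\infty$, $\sigma^2M\to0$ and $\hat\mu_X\to\mu_X$ in probability. Subject to these conditions, $\varepsilon$ and $\delta$ may depend on $N$, as in Remark~4 of \citet{balog}, and the private rows may be dependent.
\end{remark}

\section{Further Guarantees}
\label{sec:further}

\citet{balog} use coverings twice more. In their Theorem~11 they show that consistency survives an $L_1$ constraint on the weights, which lets them apply a result of \citet{simon} on functions of random variables. The residual argument gives this consistency as well, with a convex set in place of a subspace.

\begin{proposition}[Algorithm 1, Bounded weights]
\label{prop:bounded}
Fix $C\ge1$, and let $\mu^{\mathrm{out}}$ be the point of $S_M=\{\sum_{m\le M}u_mk(z_m,\cdot):\sum_m|u_m|\le C\}$ nearest to $\tilde\mu_X$. Under the assumptions of Theorem~\ref{thm:main}, $\|\mu^{\mathrm{out}}-\mu_X\|\to0$ in probability.
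\end{proposition}

The other use is in their Proposition~5, which gives the rate $\calO_p(N^{-1/(D+1+c)})$ in dimension $D$ for every $c>0$. Applying our identity at finite $M$ gives this rate with $c=0$.

\begin{proposition}[Algorithm 1, Convergence rate]
\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, suppose there are $L,T,a>0$ and $D\ge1$ such that for all $x\in\supp(p)$, $y\in\calX$ and $0<t\le T$,
\[
k(x,x)\le2LT,\qquad\|k(x,\cdot)-k(y,\cdot)\|^2\le2L\rho(x,y),\qquad q(\{z:\rho(x,z)\le t\})\ge at^D.
\]
Then $M=\lceil N^{2D/(D+1)}\rceil$ gives $\|\tilde\mu_X-\mu_X\|=\calO_p(N^{-1/(D+1)})$.
\end{proposition}

Suitable $T$ and $a$ exist in the situation they consider, where the data lie in a bounded subset of $\IR^D$, the kernel is $L$-Lipschitz in each argument, and $q$ has a density with a positive lower bound on each bounded set.

For completeness we also cover their second consistency result (their Theorem~7), which is independent of the first. Their Algorithm~2 uses a random feature map $\phi:\calX\to\IR^J$, where $J\to\infty$ and $J=o(N^2)$. It forms $v=\frac1N\sum_n\phi(x_n)+\zeta$ with $\zeta\sim\calN(0,\sigma^2I_J)$. It then minimises $\|\sum_mw_m\phi(z_m)-v\|_2$ over $M\ge N$ points and weights with $\sum_m|w_m|\le1$. Here our proof only condenses the original one.

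\begin{proposition}[Algorithm 2, Consistency]
\label{prop:features}
Suppose that $\eta_N:=\sup_{x,y}|\phi(x)^T\phi(y)-k(x,y)|\to0$ in probability. Suppose also that the objective value attained is at most $A$ times its infimum plus $e_N$, where $A\ge1$ is fixed and $e_N\to0$. Then $\|\sum_mw_mk(z_m,\cdot)-\hat\mu_X\|\to0$ in probability, so the release is consistent whenever $\hat\mu_X$ is. No topological assumption on $\calX$ or $k$ is needed.
\end{proposition}

\section{Related Work}
\label{sec:related}

The algorithms and the compact case of Theorem~\ref{thm:main} are due to \citet{balog}, whose proof is the only earlier one that we know.

The tools we use are classical. The orthogonal complement of $\{k(z,\cdot):z\in Z\}$ consists of the functions vanishing on $Z$, a fact that goes back at least to \citet{aronszajn}. It gives the standard explanation of why kernel interpolants on a dense sequence converge, and $P_M\mu_X$ is the kernel interpolant of $\mu_X$. \citet[Proposition~2.1]{karvonen} and \citet[Theorem~3.1]{albrecht} characterise such convergence by pointwise decay of the power function $x\mapsto\dist(k(x,\cdot),\calH_M)$. \citet{koepernik} prove decay of the related Gaussian process posterior variance on metric spaces. One could reach Theorem~\ref{thm:main} by establishing this decay on $\supp(p)$ and then integrating it. Identity~\eqref{eq:kme} makes both steps unnecessary. Our contribution is to reduce the private release theorem to this classical orthogonality argument. Likewise, Proposition~\ref{prop:bounded} adapts the usual separation proof that a mean lies in the closed convex hull of the values being averaged.

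The estimator $P_M\hat\mu_X$ has also been studied without privacy noise. \citet{chatalic} obtain rates through covariance operators when the points are subsampled from the data. For fixed points, \citet{kohout} splits the projection error into a population part and a sampling part, and bounds it by distances to the nearest point. The first half of our proof of Proposition~\ref{prop:rate} is a bound of that kind, and the second half is a standard nearest-neighbour calculation. Finally, $\dist(\mu_X,\calH_M)$ is the worst-case error of optimally weighted kernel quadrature. \citet{briol} study it for nodes drawn from a distribution other than the target, with rates for Sobolev kernels and sampling densities bounded below.

\section{Discussion}
\label{sec:discussion}

We derived the consistency of Algorithm~1 from two second moments and one orthogonality identity. The covering argument approximates all databases in the support simultaneously, which is why it uses compactness. Consistency only requires approximating $\mu_X$, and giving up the uniformity makes the proof both shorter and more general. Like the original theorem, Theorem~\ref{thm:main} is qualitative. Our rate needs the additional assumptions of Proposition~\ref{prop:rate}, and we do not claim that it is optimal.

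\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Algorithm 1: Consistency}
\label{app:main}

\begin{restated}
Let $\calX$ be a separable metric space and $k$ a continuous kernel with $\IE[k(X,X)]<\infty$. If $\supp(p)\subseteq\supp(q)$, then $\|\tilde\mu_X-\mu_X\|\to0$ in probability as $N\to\infty$.
\end{restated}

\begin{proof}
Put $d_M=\dist(\mu_X,\calH_M)$. Since $\tilde\mu_X-\mu_X=\xi+P_M(\hat\mu_X-\mu_X)+(P_M\mu_X-\mu_X)$ and $P_M$ does not increase norms,
\begin{equation}
\|\tilde\mu_X-\mu_X\|\le\|\xi\|+\|\hat\mu_X-\mu_X\|+d_M.
\label{eq:split}
\end{equation}
The first two terms have second moments at most $\sigma^2M\to0$ and $\kappa/N\to0$, by orthonormality of the $b_f$ and by~\eqref{eq:variance}. So they tend to $0$ in probability, and it suffices to show that $d_M\to0$ almost surely.

Take a countable base of $\calX$. Almost surely, each basic set of positive $q$-measure contains some $z_m$. An open set containing no $z_m$ is then a countable union of $q$-null basic sets. By the support assumption (Section~\ref{sec:supports}), it follows that almost surely
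\begin{equation}
\text{every open set containing none of $z_1,z_2,\dots$ is $p$-null.}
\label{eq:hit}
\end{equation}

Fix a sequence satisfying~\eqref{eq:hit}, and let $r$ be the component of $\mu_X$ orthogonal to the closure of $\bigcup_M\calH_M$. The subspaces $\calH_M$ increase, so $d_M\downarrow\|r\|$. The function $r$ is continuous, and $r(z_m)=\langle r,k(z_m,\cdot)\rangle=0$ for every $m$. Thus $\{r\ne0\}$ is $p$-null by~\eqref{eq:hit}, and~\eqref{eq:kme} gives
\[
\|r\|^2=\langle r,\mu_X\rangle=\int r\,dp=0.\qedhere
\]
\end{proof}

\subsection{Algorithm 1: Bounded Weights}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
By the choice of $\mu^{\mathrm{out}}$ and the triangle inequality,
\[
\|\mu^{\mathrm{out}}-\mu_X\|\le\dist(\tilde\mu_X,S_M)+\|\tilde\mu_X-\mu_X\|\le\dist(\mu_X,S_M)+2\|\tilde\mu_X-\mu_X\|.
\]
Theorem~\ref{thm:main} handles the last term. For the other, fix a sequence satisfying~\eqref{eq:hit}. The convex sets $S_M$ increase, so the closure $S$ of their union is convex. It contains every $k(z_m,\cdot)$ because $C\ge1$. Let $s$ be the point of $S$ nearest to $\mu_X$ and put $r=\mu_X-s$, so that $\dist(\mu_X,S_M)\downarrow\|r\|$.

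The nearest point satisfies $\langle r,h-s\rangle\le0$ for all $h\in S$. In particular $r(z_m)\le\langle r,s\rangle$ for every $m$. By~\eqref{eq:hit}, the open set $\{x:r(x)>\langle r,s\rangle\}$ is $p$-null, and hence
\[
\|r\|^2=\langle r,\mu_X-s\rangle=\int r\,dp-\langle r,s\rangle\le0.\qedhere
\]
\end{proof}

\subsection{Algorithm 1: Convergence Rate}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $r_M=\mu_X-P_M\mu_X$, so that $\|r_M\|=d_M$, and let
\[
\tau(x)=\min\{T,\rho(x,z_1),\dots,\rho(x,z_M)\}.
\]
For every $h\in\calH_M$ we have $r_M(x)=\langle r_M,k(x,\cdot)-h\rangle$. Choosing the best $h$ among $0,k(z_1,\cdot),\dots,k(z_M,\cdot)$ gives $|r_M(x)|\le d_M\sqrt{2L\tau(x)}$ on $\supp(p)$. By~\eqref{eq:kme} and the Cauchy--Schwarz inequality,
\[
d_M^2=\int r_M\,dp\le d_M\Big(2L\int\tau\,dp\Big)^{1/2},
\qquad\text{so}\qquad d_M^2\le2L\int\tau\,dp.
\]
For each $x\in\supp(p)$, independence of the $z_m$ gives
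\[
\IE[\tau(x)]=\int_0^T\IP[\rho(x,z_1)>t]^M\,dt\le\int_0^\infty e^{-aMt^D}\,dt=\Gamma(1+1/D)\,(aM)^{-1/D}.
\]
By Tonelli's theorem, $\IE[d_M^2]=\calO(M^{-1/D})$. The right-hand side of~\eqref{eq:split} is therefore
\[
\calO_p\big(\sqrt M/N+N^{-1/2}+M^{-1/(2D)}\big).
\]
For the stated $M$ and $D\ge1$, each of these terms is $\calO(N^{-1/(D+1)})$.
\end{proof}

\subsection{Algorithm 2: Consistency}

\begin{proof}[Proof of Proposition~\ref{prop:features}]
Let $\nu$ be the signed measure formed by placing mass $w_m$ at each $z_m$ and mass $-1/N$ at each $x_n$. Its total variation norm is at most $2$. The private rows with weights $1/N$, padded with zero weights, are feasible and have objective value $\|\zeta\|_2$. Hence $\|\int\phi\,d\nu\|_2\le(A+1)\|\zeta\|_2+e_N$, and
\[
\Big\|\sum_mw_mk(z_m,\cdot)-\hat\mu_X\Big\|^2=\iint k\,d\nu\,d\nu
\le\Big\|\int\phi\,d\nu\Big\|_2^2+4\eta_N
\le\big((A+1)\|\zeta\|_2+e_N\big)^2+4\eta_N.
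\]
This tends to $0$ in probability, because $\IE\|\zeta\|_2^2=\sigma^2J\to0$.
\end{proof}

\end{document}
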